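\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Collusion by taking turns: the open-loop equilibria of a singular stochastic game with a shared capacity constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
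\maketitle

\begin{abstract}
We consider $N\ge2$ renewable power producers whose irreversible installations lower a mean-reverting electricity price and must, almost surely, respect a common cap. Pagliarani, Pesce and Vargiolu pointed out two open-loop Nash equilibria of the two-player game. We classify all of them, for any $N$. An open-loop equilibrium is determined by its final allocation of capacity, and the allocations that occur are the solutions of an equation for conditional infima that involves neither prices nor costs. The Pareto optimum turns out to be an open-loop equilibrium: it suffices that the producers carry out the monopolist's plan in turns, following a fixed calendar. When the initial capacities are zero, we also find the exact set of equilibrium payoffs. Finally, we replace the cap by a price-indexed fine on the excess capacity. If the fine has a sufficiently large, but finite, slope at the cap, taking turns is still an open-loop equilibrium. If it is convex and continuously differentiable, the open-loop equilibrium is unique, and as the fine diverges it tends to an equilibrium in which only the smallest producers install.
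\end{abstract}

\tableofcontents

\section{Introduction}

The renewable capacity that a region can host is limited by its land and its grid, and this limit is shared by competing producers. Since installations are irreversible and lower the price of electricity, their interaction takes the form of a singular stochastic game in which all players draw on one stock of fuel.

The single-producer problem, with an Ornstein--Uhlenbeck (OU) price whose long-term mean decreases with the installed power, was solved by Koch and Vargiolu \cite{KV}. Awerkin and Vargiolu \cite{AV} formulated the game with a common cap $\theta$ and reduced its Pareto optima to that solution. Pagliarani, Pesce and Vargiolu \cite{PPV} studied the duopoly with price impact. They solved a one-step version of the game, and constructed feedback equilibria in continuous time conditionally on the solvability of a free-boundary system.

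Our question comes from two observations in \cite{PPV}. In the one-step game, at high prices, the equilibria form a segment of divisions of the cap. One of them is retained for its tractability, namely the one in which nobody installs beyond $\theta/2$. In continuous time, \cite[Remark 2.6]{PPV} notes two open-loop equilibria in which one producer installs everything: by planning to use the residual capacity later, that producer makes it unavailable to the rival now. \emph{What else can be reserved in this way, and what is the dynamic counterpart of the segment?}

The answer depends on the interplay of irreversibility with an almost sure constraint. To reserve capacity, a producer only has to plan to use it \emph{with positive probability}. Several producers can therefore reserve the same capacity at once, and each of them then prevents the others from installing ahead of schedule. The main consequence may be put as follows:
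\begin{center}
\emph{Producers who carry out the monopolist's plan in turns are in open-loop Nash equilibrium.}
\end{center}
With two players the scheme is easy to describe.
\begin{itemize}
\item[-] Power is installed exactly when a monopolist would install it, by Player 1 on even days and by Player 2 on odd days.
\item[-] Neither player wants to postpone an installation, because this lowers the joint profit and does not lower that of the rival.
\item[-] Neither player can advance an installation. The price might stay low until the rival's next turn, and then rise enough for the rival to take all the residual capacity.
\end{itemize}
Nobody monitors or punishes anybody, and the only randomness used is that of the price.

More precisely, we prove the following for every $N\ge2$ and all values of the parameters of Section \ref{sec:market}.
\begin{itemize}
\item[(i)] The map that sends an open-loop equilibrium to its final allocation is a bijection onto a class of random vectors defined only by the filtration, the cap and the initial capacities (Theorem \ref{th:class}). The closure of the set of equilibria consists of all the admissible profiles in which no player gains by postponing (Theorem \ref{th:closure}).
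\item[(ii)] Every rotation of the Pareto optimum among two or more players is an equilibrium. If at least two players start with positive capacity, a Pareto optimum is an equilibrium if and only if no player is ever guaranteed a further positive amount of capacity (Theorem \ref{th:pareto}). If all start from zero, every positive payoff vector whose sum does not exceed the monopoly profit is attained in equilibrium (Corollary \ref{cor:payoffs}).
\item[(iii)] Efficiency does not rest on an infinite penalty for unlikely events. Let the cap be replaced by a price-indexed fine on the excess capacity, charged to every player. A rotation among all the players is still an equilibrium if the fine per unit of excess is above a finite threshold (Theorem \ref{th:kink}).
\item[(iv)] A convex and continuously differentiable fine leaves only one equilibrium. As the fine diverges, this converges to an equilibrium of the constrained game in which only the smallest producers install, and which for $N=2$ obeys the $\theta/2$ rule of \cite{PPV} (Theorem \ref{th:smooth}).
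\end{itemize}

Open-loop equilibria of irreversible investment games without a shared constraint have been studied in \cite{Grenadier,BP,Steg12,Dianetti}. In the oligopoly models of those papers competition is of Cournot type, and it reduces the option value of waiting. Positive option values can also be sustained in closed loop, through reactions to the capital of the rival \cite{Steg24}. An aggregate cap appears in \cite{Bartolini} under perfect competition and in \cite{CFR} for a social planner. The best response of each of our players is a problem with a dynamic fuel constraint, in the sense of Bank \cite{Bank}, but the fuel is now endogenous. It is a conditional infimum \cite{BCJ}, and the condition in (ii) is the recovery property of monotone processes studied by Larsson \cite{Larsson}.

From the theory of games with shared constraints we borrow variational equilibria and the monotonicity argument for their uniqueness \cite{Rosen}, the idea of describing equilibria by splitting the common resource \cite{NTF}, and that of exact penalization \cite{BaPang}. The efficiency of such equilibria in static resource allocation is discussed in \cite{Kulkarni}. The new feature here is that the split is random and is revealed gradually, so that the constraint restricts every player at times when the cap is far from being reached. That a kink can support many equilibria is an old idea \cite{Sweezy}, and rotation is a familiar device of bidding rings, where compliance is enforced by punishments \cite{MM}.

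All our results concern open-loop equilibria, in which the players commit to contingent plans. We make no claim of subgame perfection, and we do not address the solvability of the free-boundary system of \cite{PPV}.

Section \ref{sec:market} introduces the game and its variational formulation, and Section \ref{sec:class} classifies the equilibria. Section \ref{sec:pareto} compares them with the Pareto optima. Section \ref{sec:fine} deals with fines.

\section{A market with $N$ players}\label{sec:market}

Let $W$ be a Brownian motion on a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\Pb)$ satisfying the usual conditions. We fix $N\ge2$, constants $k,\sigma,\beta,\rho,\theta>0$, $c\ge0$, $\mu\in\R$, an initial price $x\in\R$, and initial capacities $y\in[0,\infty)^N$ with $s:=\sum_iy_i<\theta$.

\subsection{Problem formulation}

A \emph{plan} for Player $i$ is an adapted, non-decreasing, right-continuous process $Y^i$ with values in $[y_i,\theta]$. It represents the installed power, and we put $Y^i_{0-}=y_i$.

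\begin{notation}
We denote by $\cY_i$ the set of these plans and put $\cY=\prod_i\cY_i$. For a profile $Y\in\cY$ we write $S=\sum_iY^i$ and $S^{-i}=S-Y^i$. The set of \emph{admissible} profiles is
\[
\cK:=\{Y\in\cY:\ S_\infty\le\theta\text{ a.s.}\}.
\]
For a random variable $\xi$ with values in $[y_i,\theta]$, we set $\cY_i(\xi):=\{Z\in\cY_i:Z_\infty\le\xi\text{ a.s.}\}$.
\end{notation}

Given $Y\in\cY$, the price and the profit of Player $i$ are
\begin{align*}
dX_t&=k(\mu-\beta S_t-X_t)\,dt+\sigma\,dW_t,\qquad X_0=x,\\
J_i(Y)&=\Eb\Big[\int_0^\infty e^{-\rho t}X_tY^i_t\,dt-c\int_{[0,\infty)}e^{-\rho t}\,dY^i_t\Big].
\end{align*}
For $N=2$ the next definition is the one in \cite[Remark 2.6]{PPV}.

\begin{definition}[Open-loop Nash equilibrium]
A profile $Y\in\cK$ is an \emph{equilibrium} if $J_i(Z,Y^{-i})\le J_i(Y)$ for every $i$ and every $Z\in\cY_i$ such that $(Z,Y^{-i})\in\cK$, that is, for every $Z\in\cY_i(\theta-S^{-i}_\infty)$.
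\end{definition}

\subsection{Variational formulation}

Let $H$ be the Hilbert space of progressively measurable processes that are square integrable for $\Pb\otimes e^{-\rho t}dt$, with scalar product $\ip UZ=\Eb\int_0^\infty e^{-\rho t}U_tZ_t\,dt$. We use the same notation on $H^N$. Let $X^0$ be the price corresponding to $S\equiv0$, and put $(AZ)_t:=k\int_0^te^{-k(t-u)}Z_u\,du$. Then
\begin{equation}\label{eq:J}
X=X^0-\beta AS,\qquad J_i(Y)=\ip{X-\rho c}{Y^i}+cy_i .
\end{equation}
In particular, $X^0-\beta\theta\le X\le X^0$ for $Y\in\cK$. Since $X^0$ is recurrent, $\limsup_{t\to\infty}X_t=\infty$ a.s.

\begin{lemma}\label{lem:A}
\begin{itemize}
\item[(i)] The operator $A$ is bounded and injective on $H$, satisfies $\ip{AZ}Z\ge\|AZ\|^2$, and has adjoint
\[
(A^*Z)_t=k\,\Eb\Big[\int_t^\infty e^{-(\rho+k)(u-t)}Z_u\,du\,\Big|\,\cF_t\Big].
\]
\item[(ii)] If $Z^n,Z\in H$ are non-decreasing with values in $[0,\theta]$ and $\|A(Z^n-Z)\|\to0$, then $\|Z^n-Z\|\to0$.
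\item[(iii)] The sets $\cY_i(\xi)$, $\cY$ and $\cK$ are bounded, convex and closed.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Boundedness follows from $(AZ)^2\le A(Z^2)$, and the formula for $A^*$ from Fubini's theorem. The process $U=AZ$ satisfies $U_0=0$ and $Z=U+U'/k$. Hence $A$ is injective, and integration by parts gives $\ip UZ=(1+\frac\rho{2k})\|U\|^2$.

(ii) For $h>0$ put
\[
(M_hZ)_t:=\frac{(AZ)_{t+h}-e^{-kh}(AZ)_t}{1-e^{-kh}} .
\]
This is an average of $Z$ over $[t,t+h]$, so it lies between $Z_t$ and $Z_{t+h}$. Therefore $\|M_hZ-Z\|^2\le\theta^2h$, the norm being extended to non-adapted processes, and the same holds for $Z^n$. It follows that $\|Z^n-Z\|\le2\theta\sqrt h+C_h\|A(Z^n-Z)\|$. Let $n\to\infty$ and then $h\to0$.

(iii) Only closedness needs a proof. A convergent sequence $Z^n$ in $\cY_i$ has a subsequence that converges a.e. Along it, $t\mapsto\lim_{u\downarrow t}\limsup_nZ^n_u$ is a version of the limit that belongs to $\cY_i$. The upper bounds pass to the limit for a.e.\ $t$, and then for all $t$ by monotonicity.
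\end{proof}

Define $g=(g^1,\dots,g^N)$ by
\[
g^i(Y):=X-\rho c-\beta A^*Y^i .
\]
This map is affine and continuous, hence bounded on $\cY$. By \eqref{eq:J},
\begin{equation}\label{eq:expand}
J_i(Y^i+D,Y^{-i})-J_i(Y)=\ip{g^i(Y)}D-\beta\ip{AD}D .
\end{equation}
Thus $J_i$ is strictly concave in $Y^i$, and $Y^i$ maximizes it over a convex set if and only if $\ip{g^i(Y)}{Z-Y^i}\le0$ for all $Z$ in that set. Moreover, for two profiles $Y,Z$ and $D=Z-Y$,
\begin{equation}\label{eq:mono}
\ip{g(Y)}{Z-Y}+\ip{g(Z)}{Y-Z}
=\beta\Big\langle A\sum_iD^i,\sum_iD^i\Big\rangle+\beta\sum_i\ip{AD^i}{D^i}
\ge\beta\sum_i\|AD^i\|^2 .
\end{equation}

\begin{lemma}\label{lem:VI}
For every non-empty closed convex set $\cC\subset\cY$ there is exactly one solution of the problem
\[
\mathrm{VI}(\cC):\qquad Y\in\cC,\qquad\ip{g(Y)}{Z-Y}\le0\quad\text{for all }Z\in\cC .
\]
\end{lemma}

\begin{proof}
The variational inequality of a continuous monotone operator on a non-empty, bounded, closed, convex subset of a Hilbert space has a solution \cite[Chapter III, Theorem 1.4]{KS}. By \eqref{eq:mono} this applies to $-g$, and the solution is unique.
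\end{proof}

\section{The set of equilibria}\label{sec:class}

\subsection{Classification by the final allocation}

\begin{notation}
For a bounded random variable $\xi$, we denote by $[\xi]_t$ the \emph{conditional infimum} of $\xi$ given $\cF_t$, namely the a.s.\ largest $\cF_t$-measurable random variable that is a.s.\ at most $\xi$ (see \cite{BCJ,Larsson}). It is non-decreasing in $t$, and we put $[\xi]_\infty:=\lim_{n\to\infty}[\xi]_n\le\xi$.
\end{notation}

Two facts follow directly from the definition. First, $Z_t\le[\xi]_t$ for every $Z\in\cY_i(\xi)$. Second, if $U$ is $\cF_t$-measurable and $B\in\cF_t$, then
\begin{equation}\label{eq:inf}
\Pb(\xi\le U\mid\cF_t)>0\ \text{ on }B\quad\Longrightarrow\quad[\xi]_t\le U\ \text{ on }B .
\end{equation}

\begin{definition}[Locked allocation]
An \emph{allocation} is a random vector $\Theta$ with $\Theta_i\ge y_i$ for all $i$ and $\sum_i\Theta_i\le\theta$. It is \emph{locked} if
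\begin{equation}\label{eq:locked}
\Theta_i=\Big[\theta-\sum_{j\ne i}\Theta_j\Big]_\infty\quad\text{a.s.},\qquad i=1,\dots,N .
\end{equation}
\end{definition}

In words, each player ends up with exactly the capacity that the others are eventually known to leave free.

\begin{theorem}\label{th:class}
The map $Y\mapsto Y_\infty$ is a bijection from the set of equilibria onto the set of locked allocations.
\end{theorem}

The proof rests on the fact that a best response eventually uses all the capacity that is guaranteed to it.

\begin{lemma}\label{lem:exhaust}
Let $Y\in\cK$ and let $\xi$ take values in $[y_i,\theta]$. If $Y^i$ maximizes $J_i(\cdot,Y^{-i})$ over $\cY_i(\xi)$, then $Y^i_\infty=[\xi]_\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1 (waiting is costly at high prices).} Put $K=\rho c+\beta\theta+1$. We show that there is $\bar x\in\R$ such that
\begin{equation}\label{eq:high}
\Eb\int_\eta^\tau e^{-\rho t}(X_t-K)\,dt\ge0
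\end{equation}
for all stopping times $\eta\le\tau$ with $\eta<\infty$ and $X_\eta\ge\bar x$.

Choose a convex $f\in C^2(\R)$ with $f(z)=-z$ for $z\le-1$ and $f(z)=0$ for $z\ge1$. Put $\alpha=1/(\rho+k)$ and $\varphi(z)=\alpha f(z-z_0)$, where $z_0\ge1$. For all $z\in\R$ we have
\[
-z\varphi'(z)\le\alpha z,\qquad-\varphi(z)\le\alpha(z-z_0).
\]
Indeed, the first relation is an equality for $z\le z_0-1$, and for $z\ge0$ it follows from $|f'|\le1$. The second one follows from convexity. Hence, for all $q\in[0,\theta]$,
\[
\tfrac12\sigma^2\varphi''(z)+k(\mu-\beta q-z)\varphi'(z)-\rho\varphi(z)\le z+C_0-\alpha\rho z_0,
\]
with $C_0$ independent of $z_0$. Fix $z_0$ so large that the right-hand side is at most $z-K$, and set $\bar x=z_0+1$. Since $\varphi\ge0$, $\varphi(X_\eta)=0$ and $\varphi'$ is bounded, It\^o's formula for $e^{-\rho t}\varphi(X_t)$ gives \eqref{eq:high}.

\emph{Step 2 (advancing the guaranteed capacity).} Fix $n\in\mathbb N$ and let $\eta=\inf\{t\ge n:X_t\ge\bar x\}$, which is a.s.\ finite. Put $D_t=([\xi]_n-Y^i_t)^+\one_{\{t\ge\eta\}}$, so that $Y^i+D\in\cY_i(\xi)$. For $a\in[0,\theta]$, let $\tau_a=\inf\{t\ge\eta:Y^i_t>a\}$ on $\{a<[\xi]_n\}$, and $\tau_a=\eta$ otherwise. These are stopping times, and $D_t=\int_0^\theta\one_{\{\eta\le t<\tau_a\}}\,da$ for a.e.\ $t$. Since $g^i(Y)\ge X-K+1$, optimality and \eqref{eq:high} yield
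\[
0\ge\ip{g^i(Y)}D\ge\ip{X-K}D+\ip1D\ge\ip1D .
\]
Thus $D=0$, and $Y^i_\infty\ge[\xi]_n$ for every $n$. The opposite inequality follows from $Y^i_n\le[\xi]_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class}]
If $Y$ is an equilibrium, Lemma \ref{lem:exhaust} with $\xi=\theta-S^{-i}_\infty$ shows that $Y_\infty$ is locked.

Conversely, let $\Theta$ be locked, and put $\xi_i=\theta-\sum_{j\ne i}\Theta_j$ and $\cC_\Theta=\prod_i\cY_i(\xi_i)$. Every $Z\in\cC_\Theta$ satisfies $Z^i_\infty\le[\xi_i]_\infty=\Theta_i$, so $\cC_\Theta\subset\cK$. Let $Y$ be the solution of $\mathrm{VI}(\cC_\Theta)$. As $\cC_\Theta$ is a product, each $Y^i$ maximizes $J_i(\cdot,Y^{-i})$ over $\cY_i(\xi_i)$. Lemma \ref{lem:exhaust} gives $Y_\infty=\Theta$. Hence $\xi_i=\theta-S^{-i}_\infty$, and $Y$ is an equilibrium. Any equilibrium with final value $\Theta$ solves $\mathrm{VI}(\cC_\Theta)$, so it coincides with $Y$.
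\end{proof}

\begin{remark}\label{rem:divisions}
Suppose that $\sum_i\Theta_i=\theta$ and that $\Theta$ is $\cF_\tau$-measurable for an a.s.\ finite stopping time $\tau$. Then $\Theta$ is locked, because $[\Theta_i]_n=\Theta_i$ on $\{\tau\le n\}$. For $N=2$, the deterministic divisions of the cap give a one-parameter family of equilibria, whose endpoints are the two equilibria of \cite[Remark 2.6]{PPV}.
\end{remark}

\begin{remark}[Gridlock]
An equilibrium need not reach the cap. For every $\varepsilon>0$ and every initial price, there is one in which nothing is ever installed with probability at least $1-\varepsilon$. Let $\nu$ be the first $n\ge0$ with $W_{n+1}-W_n>a_n$, where the constants $a_n$ are so large that $\Pb(\nu<\infty)\le\varepsilon$. Let $\Theta$ give the whole residual capacity $\theta-s$ to the player $i\equiv\nu\pmod N$ if $\nu<\infty$, and put $\Theta=y$ otherwise. By \eqref{eq:inf}, $[\theta-\sum_{j\ne i}\Theta_j]_n$ equals $y_i$ on $\{\nu\ge n\}$, while it equals $\Theta_i$ on $\{\nu<n\}$. Hence $\Theta$ is locked.
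\end{remark}

\subsection{The closure of the set of equilibria}

\begin{definition}[Delay-proof profile]
A profile $Y\in\cK$ is \emph{delay-proof} if $J_i(Z,Y^{-i})\le J_i(Y)$ for every $i$ and every $Z\in\cY_i$ with $Z\le Y^i$.
\end{definition}

We have $Z-Y^i=(Z\wedge Y^i-Y^i)+(Z-Y^i)^+$. By \eqref{eq:expand}, $Y$ is therefore delay-proof if and only if
\begin{equation}\label{eq:delay}
\ip{g^i(Y)}{Z-Y^i}\le\ip{g^i(Y)}{(Z-Y^i)^+}\qquad\text{for all }i\text{ and }Z\in\cY_i .
\end{equation}
The next result says that, up to approximation, the incentive to install earlier places no restriction on equilibrium behavior.

\begin{theorem}\label{th:closure}
The closure in $H^N$ of the set of equilibria is the set of delay-proof profiles.
\end{theorem}

\begin{proof}
Equilibria are delay-proof, and \eqref{eq:delay} is preserved by limits in $H^N$. It remains to approximate a given delay-proof profile $Y$.

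\emph{Step 1 (a small risk of being frozen).} Fix $m\ge1$ and put $t_j=j/m$. Let $\nu$ be the first $j<m^2$ such that $W_{t_{j+1}}-W_{t_j}>a_m$, with $\nu=m^2$ if there is none. Choose the constant $a_m$ so that $\Pb(\nu<m^2)\le1/m$. Let $\iota$ be a function of $W_{m+1}-W_m$ that is uniformly distributed on $\{1,\dots,N\}$, and define
\[
\Theta_i=Y^i_{t_\nu}+(\theta-S_{t_\nu})\one_{\{\iota=i\}} .
\]
By Remark \ref{rem:divisions}, $\Theta$ is locked. Its equilibrium $Y^m$ solves $\mathrm{VI}(\cC^m)$, where $\cC^m=\prod_i\cY_i(\Theta_i)$.

Let $j<m^2$ and $t\in[t_j,t_{j+1})$. On $\{\nu\ge j\}\in\cF_t$, the event $\{\nu=j,\ \iota\ne i\}$ has positive probability given $\cF_t$. By \eqref{eq:inf}, $Y^{m,i}_t\le[\Theta_i]_t\le Y^i_t$ on $\{\nu\ge j\}$. Thus $(Y^m-Y)^+$ vanishes on $\{\nu=m^2\}\times[0,m)$, and it tends to $0$ in $H^N$.

\emph{Step 2 (convergence).} Put $Z^m_t=Y_{t_{j\wedge\nu}}$ for $t\in[t_j,t_{j+1})$ and $j\ge0$. Since $j\wedge\nu$ is $\cF_{t_j}$-measurable, $Z^m\in\cC^m$. Since the paths of $Y$ have countably many jumps, $Z^m\to Y$ in $H^N$. Using \eqref{eq:mono}, then \eqref{eq:delay} and $\ip{g(Y^m)}{Z^m-Y^m}\le0$, we obtain
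\[
\beta\sum_i\|A(Y^{m,i}-Y^i)\|^2\le\ip{g(Y)}{(Y^m-Y)^+}+\ip{g(Y^m)}{Y-Z^m}\longrightarrow0 .
\]
By Lemma \ref{lem:A}(ii), $Y^m\to Y$.
\end{proof}

\section{Efficient equilibria}\label{sec:pareto}

As in \cite{AV,PPV}, a \emph{Pareto optimum} is a profile that maximizes over $\cK$ the joint profit
\[
J(S):=\sum_iJ_i(Y)=\ip{X-\rho c}S+cs .
\]
This is a strictly concave functional of $S$, with gradient $g^{\mathrm P}(S)=X-\rho c-\beta A^*S$. Its maximization is the single-producer problem. We use its solution in the following form, where the reflection along the free boundary is written as a running maximum.

\begin{theorem}[Koch and Vargiolu {\cite[Section 4]{KV}}]\label{th:KV}
There is a continuous and strictly increasing function $F:[0,\theta]\to\R$, independent of the initial state, such that the maximizer $S^\star$ of $J$ and its price $X$ satisfy
\begin{equation}\label{eq:KV}
S^\star_t=s\vee F^{-1}\Big(\max_{u\le t}X_u\Big),\qquad t\ge0 .
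\end{equation}
Here $F^{-1}$ is extended by $0$ below $F(0)$ and by $\theta$ above $F(\theta)$.
\end{theorem}

We put $V=J(S^\star)$. The saturation time
\[
T:=\inf\{t\ge0:S^\star_t=\theta\}=\inf\{t\ge0:X_t\ge F(\theta)\}
\]
is a.s.\ finite, and $X_u\le F(S^\star_t)$ whenever $u\le t<T$. The Pareto optima are the profiles with $S=S^\star$. They are continuous on $[0,\infty)$, after a possible jump from $0-$ to $0$.

\subsection{Rotations of the Pareto optimum}

\begin{definition}[Rotation]
Let $\Delta>0$, and let $\lambda$ belong to the simplex $\Lambda=\{\lambda\in[0,1]^N:\sum_i\lambda_i=1\}$. Divide each period $[n\Delta,(n+1)\Delta)$ into consecutive intervals, closed on the left, of lengths $\lambda_1\Delta,\dots,\lambda_N\Delta$, and let $\Gamma_i$ be the union of the $i$-th intervals. The \emph{rotation} of $S^\star$ with period $\Delta$ and weights $\lambda$ is the Pareto optimum
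\[
Y^i_t=y_i+\lambda_i(S^\star_0-s)+\int_{(0,t]}\one_{\Gamma_i}(u)\,dS^\star_u,\qquad i=1,\dots,N .
\]
\end{definition}

\begin{theorem}\label{th:pareto}
For a Pareto optimum $Y$, consider the condition
\begin{equation}\label{eq:sticky}
[Y^i_\infty]_t=Y^i_t\quad\text{a.s.},\qquad t>0,\quad i=1,\dots,N .
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{eq:sticky} holds, then $Y$ is an equilibrium.
\item[(ii)] Every rotation with $\max_i\lambda_i<1$ satisfies \eqref{eq:sticky}, and is therefore an equilibrium.
\item[(iii)] If $Y$ is an equilibrium and $\max_iY^i_\infty<\theta$ a.s., then \eqref{eq:sticky} holds. In particular, \eqref{eq:sticky} is necessary and sufficient when at least two of the $y_i$ are positive.
\end{itemize}
\end{theorem}

\begin{proof}
The private and the joint marginal profits are related by
\begin{equation}\label{eq:ext}
g^i(Y)=g^{\mathrm P}(S^\star)+\beta A^*S^{-i},\qquad A^*S^{-i}\ge0 .
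\end{equation}

\emph{Step 1 (proof of (i)).} Let $Z\in\cY_i$ with $Z\le Y^i$. The optimality of $S^\star$ gives $\ip{g^{\mathrm P}(S^\star)}{Z-Y^i}\le0$, and \eqref{eq:ext} then gives $\ip{g^i(Y)}{Z-Y^i}\le0$. Thus \emph{every Pareto optimum is delay-proof}. Since $S^\star_\infty=\theta$, the deviations available to Player $i$ form the set $\cY_i(Y^i_\infty)$. Under \eqref{eq:sticky}, each of them satisfies $Z_t\le Y^i_t$ for $t>0$, hence $Z\le Y^i$ by right-continuity. So none is profitable.

\emph{Step 2 (proof of (ii)).} Fix $i$ and $t>0$. By \eqref{eq:inf}, it is enough to show that $\Pb(Y^i_\infty=Y^i_t\mid\cF_t)>0$ a.s. This is clear on $\{T\le t\}$.

On $\{t<T\}$, the equality $X_t=F(S^\star_t)$ implies $X_t=\max_{u\le t}X_u$. As in \cite[Lemma 4.12]{PPV}, the latter is a null event, because by Girsanov's theorem the law of $X$ on $[0,t]$ is absolutely continuous with respect to that of $x+\sigma W$. Hence $X_t<F(S^\star_t)$ a.s.\ on $\{t<T\}$.

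Since $\lambda_i<1$, we can choose $t<t'<t''$ with $[t',t'']\cap\Gamma_i=\emptyset$. From time $t$ until it reaches $F(S^\star_t)$, the price is an OU process with mean level $\mu-\beta S^\star_t$. With positive conditional probability it stays below $F(S^\star_t)$ on $[t,t']$, and then $S^\star_{t'}=S^\star_t$. Given $\cF_{t'}$, the event $\{X^0_{t''}\ge F(\theta)+\beta\theta\}$ has positive probability, and it implies $T\le t''$. On the intersection of the two events, the whole residual capacity is installed during $[t',t'']$. Hence $Y^i_\infty=Y^i_t$ there.

\emph{Step 3 (proof of (iii)).} Suppose that \eqref{eq:sticky} fails for some $i$ and $t$. Then there are constants $a<b$ such that
\[
B=\{Y^i_t\le a,\ [Y^i_\infty]_t\ge b\}\in\cF_t
\]
has positive probability. Let $h(z)=((z-a)\wedge(b-z))^+$ and $D_u=\one_B\,h(Y^i_u)$. The process $D$ vanishes on $[0,t]$, so it is adapted. The maps $z\mapsto z\pm h(z)$ are non-decreasing and equal the identity outside $(a,b)$. Hence $Y^i+D$ and $Y^i-D$ belong to $\cY_i$, and they have the same final value as $Y^i$.

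Both perturbations are thus admissible, for Player $i$ as well as for the planner. It follows that $\ip{g^i(Y)}D=\ip{g^{\mathrm P}(S^\star)}D=0$, and \eqref{eq:ext} gives $\ip{A^*S^{-i}}D=0$. However, $A^*S^{-i}>0$ a.e., because $S^{-i}_\infty=\theta-Y^i_\infty>0$ a.s. Moreover, on $B$ the continuous process $Y^i$ crosses $(a,b)$, so that $D\ge0$ is positive on a time interval. This is a contradiction.
\end{proof}

\begin{remark}\label{rem:random}
The randomness of the final shares is essential. Let $x<F(\theta)$, and let $Y$ be an equilibrium whose final allocation is deterministic, with $\max_iY^i_\infty<\theta$. Then $Y$ is not a Pareto optimum. Otherwise \eqref{eq:sticky} would give $S^\star_t=\theta$ for all $t>0$, whereas $T>0$.
\end{remark}

\subsection{Equilibrium payoffs}

\begin{corollary}\label{cor:payoffs}
\begin{itemize}
\item[(i)] Let $\pi=\ip X1$, where $X$ is the price under $S^\star$. The payoff vectors of the Pareto optima form the simplex
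\[
\Big\{v\in\R^N:\ v_i\ge y_i\pi\text{ for all }i,\ \sum_iv_i=V\Big\}.
\]
Each of its points, other than the vertices, is the payoff vector of an equilibrium rotation.
\item[(ii)] Let $y=0$, and let $e_1,\dots,e_N$ be the coordinate vectors. The set of equilibrium payoff vectors is
\[
\Big\{v\in[0,\infty)^N:\ \sum_iv_i\le V,\ \text{at least two of the }v_i\text{ are positive}\Big\}\cup\{Ve_1,\dots,Ve_N\}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Put $r_i(Y):=J_i(Y)-y_i\ip X1=\ip{X-\rho c}{Y^i-y_i}$. If $Y$ is delay-proof, then \eqref{eq:delay} with $Z\equiv y_i$ gives
\[
r_i(Y)\ge\beta\ip{A^*Y^i}{Y^i-y_i}\ge\beta\|A(Y^i-y_i)\|^2 .
\]
In that case $r_i(Y)\ge0$, with equality if and only if $Y^i\equiv y_i$.

(i) Pareto optima are delay-proof, so their payoffs lie in the stated simplex, and $r:=\sum_ir_i=V-s\pi$ is positive. Fix $\Delta$ and let $Y^\lambda$ be the rotation with weights $\lambda$. Since $dS^\star$ has no atoms in $(0,\infty)$, the map $\lambda\mapsto Y^\lambda\in H^N$ is continuous by dominated convergence. Therefore $\lambda\mapsto(r_i(Y^\lambda)/r)_i$ is a continuous map of $\Lambda$ that sends each face into itself. By a standard consequence of Brouwer's theorem, such a map is onto. A point that is not a vertex has a preimage that is not a vertex, and Theorem \ref{th:pareto}(ii) applies to it.

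(ii) Let $v$ be the payoff vector of an equilibrium $Y$. Then $v_i=r_i(Y)\ge0$ and $\sum_iv_i\le V$. If $v_j=0$ for all $j\ne i$, then $Y^j\equiv0$ for those $j$, whence $Y^i=S^\star$ and $v=Ve_i$. This profile is indeed an equilibrium, since $S^\star_\infty=\theta$ leaves the other players no deviation.

To obtain the remaining vectors, let $S^\gamma$ be the planner's optimum when $c$ is replaced by $\gamma\ge c$. Replacing $\gamma$ by the true cost adds the constant $\rho(\gamma-c)\ge0$ to the right-hand side of \eqref{eq:ext}. So every profile with aggregate $S^\gamma$ is delay-proof for the true cost. By Steps 1 and 2 above, the rotations of $S^\gamma$ with $\max_i\lambda_i<1$ are equilibria. By the argument in (i), they realize every non-negative vector that has sum $J(S^\gamma)$ and at least two positive entries.

It remains to see that $J(S^\gamma)$ takes every value in $(0,V]$. Adding the first-order conditions for $\gamma$ and $\gamma'$ gives
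\[
2\beta\|A(S^\gamma-S^{\gamma'})\|^2\le\theta|\gamma-\gamma'| ,
\]
so $\gamma\mapsto S^\gamma$ is continuous by Lemma \ref{lem:A}(ii). Comparison with the idle plan gives $\rho\gamma\ip1{S^\gamma}\le\theta\ip{|X^0|}1$, so $S^\gamma\to0$ in $H$ as $\gamma\to\infty$. Hence $J(S^\gamma)$ is continuous, equals $V$ at $\gamma=c$, and tends to $0$.
\end{proof}

\section{Enforcing the cap by a fine}\label{sec:fine}

So far a deviation was excluded whenever it carried any risk of exceeding the cap. We now remove this coupling. Let $\Phi:[0,N\theta]\to[0,\infty)$ be continuous and vanish on $[0,\theta]$. In the \emph{game with fine $\Phi$}, Player $i$ chooses any plan in $\cY_i$ and receives
\[
J_i(Y)-\ip w{\Phi(S)},\qquad w_t:=1+(X^0_t)^+ .
\]
The fine is indexed to the reference price $X^0$ because the revenue from a unit of excess capacity is unbounded. Equilibria of this game are ordinary open-loop Nash equilibria on the product set $\cY$.

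\subsection{Fines with a kink}

\begin{theorem}\label{th:kink}
Let $\Delta>0$ and $\lambda\in\Lambda$, with $\lambda_i>0$ for all $i$. There is $P<\infty$, depending on $\Delta$, $\lambda$ and the parameters of the model but not on $(x,y)$, with the following property. If $\Phi(z)\ge P(z-\theta)^+$ for all $z$, then the rotation of $S^\star$ with period $\Delta$ and weights $\lambda$ is an equilibrium of the game with fine $\Phi$.
\end{theorem}

A player who advances a unit only slightly runs only a slight risk of being fined. We need to show that the gain is at most a constant times that risk, uniformly over all deviations. In the rest of this subsection $Y$ is the rotation and $X$ is its price. The letters $C$ and $\kappa$ denote positive constants with the same dependence as $P$, which may change from line to line.

\begin{lemma}\label{lem:key}
Let $a\ge y_i$ and $\tau=\inf\{t\ge0:Y^i_t>a\}$. For every stopping time $\eta$,
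\begin{equation}\label{eq:key}
\Eb\int_0^\infty e^{-\rho t}X_t^+\one_{\{\eta\le t<\tau\wedge T\}}\,dt\le C\,\Eb\big[e^{-\rho T}\one_{\{\eta\le T,\ \tau=\infty\}}\big],
\end{equation}
where $C$ does not depend on $a$ or $\eta$.
\end{lemma}

\begin{proof}
Put $M=F(\theta)$. Since $X<M$ before $T$, we may assume $M>0$.

\emph{Step 1 (two estimates for OU processes).} Let $U$ be an OU process with coefficients $k,\sigma$ and mean level $\mu$ or $\mu-\beta\theta$. Let $z\in[0,M]$, let $U_0\in[-1,z]$ be deterministic, and put $\zeta=\inf\{t:U_t>z\}$. Then
\begin{align}
\Eb[\zeta\wedge\Delta]&\le C(z-U_0),\label{eq:ou1}\\
\Pb\big(-3<U_t<z\text{ for all }t\le\Delta\big)&\ge\kappa(z-U_0).\label{eq:ou2}
\end{align}
For \eqref{eq:ou1}, note that $\zeta\wedge\Delta\le C(1-e^{-\zeta})$ and $\Eb[e^{-\zeta}]=\psi(U_0)/\psi(z)$, where $\psi$ is the smooth, positive, increasing eigenfunction of the generator with eigenvalue $1$. For \eqref{eq:ou2}, the scale function of $U$ has a continuous positive derivative, so $U$ reaches $-2$ before $z$ with probability at least $\kappa(z-U_0)$. From $-2$, it remains in $(-3,-1)$ for a time $\Delta$ with a fixed positive probability.

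For a stopping time $\nu$, let $\overline X$ and $\underline X$ be the OU processes driven by $W$ that start from $X_\nu$ at time $\nu$, with mean levels $\mu$ and $\mu-\beta\theta$ respectively. After $\nu$ we have
\begin{equation}\label{eq:compare}
\overline X-\beta\theta\le\underline X\le X\le\overline X .
\end{equation}

\emph{Step 2 (reduction to one turn).} Partition $[0,\infty)$ into the maximal intervals of $\Gamma_i$ and those of its complement. Let $I=[u,v)$ be one of them. Put $b=v$ if $I\subset\Gamma_i$, and $b=v+\lambda_i\Delta$ otherwise. Thus $b$ is the end of a turn of Player $i$, and $b-u\le\Delta$. With $d=(1-\lambda_i)\Delta>0$, Player $i$ installs nothing during $[b,b+d]$. Define
\begin{gather*}
\nu=\inf\{t\in I:t\ge\eta,\ X_t\ge0\},\qquad B=\{\nu<\tau\wedge T\}\in\cF_\nu,\\
G_I=\{\eta\le T,\ \tau=\infty,\ u\le T\le u+2\Delta\},
\end{gather*}
with $\inf\emptyset=\infty$. On $B$ we have $Y^i_\nu\le a$ and $0\le X_\nu\le F(S^\star_\nu)\le M$. The contribution of $I$ to the left-hand side of \eqref{eq:key} is at most $Me^{-\rho u}\,\Eb[\one_B(\tau\wedge T\wedge v-\nu)]$. We will prove that
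\begin{equation}\label{eq:slot}
\Eb[\tau\wedge T\wedge v-\nu\mid\cF_\nu]\le C\,\Pb(G_I\mid\cF_\nu)\quad\text{on }B .
\end{equation}
Each $\omega$ belongs to at most seven of the events $G_I$, and $e^{-\rho u}\le e^{2\rho\Delta}e^{-\rho T}$ on $G_I$. So \eqref{eq:key} follows from \eqref{eq:slot} by summation over $I$.

Consider the event
\[
E=\{Y^i_b\le a,\ X_b\ge-3-\beta\theta\}\in\cF_b .
\]
By \eqref{eq:compare}, applied from time $b$, we have $\Pb(X_{b+d}\ge M\mid\cF_b)\ge\kappa$ on $E$. If $B$ and $E$ occur and $X_{b+d}\ge M$, then $\eta\vee u\le\nu<T\le b+d$ and $Y^i_\infty=Y^i_b\le a$, so $G_I$ occurs. Hence $\Pb(G_I\mid\cF_\nu)\ge\kappa\,\Pb(E\mid\cF_\nu)$ on $B$, and it suffices to prove \eqref{eq:slot} with $E$ in place of $G_I$. We work on $B$ from now on.

\emph{Step 3 (a turn of Player $i$).} Let $I\subset\Gamma_i$, so that $Y^i_t-Y^i_\nu=S^\star_t-S^\star_\nu$ on $[\nu,b]$. Put
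\[
z=F\big((S^\star_\nu+a-Y^i_\nu)\wedge\theta\big)\in[X_\nu,M].
\]
If $X_t>z$ for some $t\in[\nu,v)$, then \eqref{eq:KV} gives $Y^i_t>a$ or $S^\star_t=\theta$, so that $\tau\wedge T\le t$. By \eqref{eq:ou1} for $\underline X$, the left-hand side of \eqref{eq:slot} is therefore at most $C(z-X_\nu)$. If instead $-3<\overline X<z$ on $[\nu,b]$, then \eqref{eq:KV} and \eqref{eq:compare} show that $E$ occurs. By \eqref{eq:ou2}, $\Pb(E\mid\cF_\nu)\ge\kappa(z-X_\nu)$, as required.

\emph{Step 4 (the turns of the rivals).} Let $I\cap\Gamma_i=\emptyset$, and put $z=X_\nu$ and $\delta=v-\nu\in(0,\Delta]$. The left-hand side of \eqref{eq:slot} is at most $\delta$. If $-3<\overline X<z$ on $[v,b]$, then nothing is installed in that interval, because $z\le F(S^\star_\nu)$. In that case $Y^i_b=Y^i_\nu\le a$, and $E$ occurs.

Given $\cF_\nu$, the variable $\overline X_v-z$ is Gaussian. Its mean is at most $C\delta$ in absolute value, and its variance lies between $\kappa\delta$ and $C\delta$. Hence
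\[
\tfrac12\sqrt{\delta/\Delta}\le z-\overline X_v\le\sqrt{\delta/\Delta}
\]
with conditional probability at least $\kappa$. On this event $\overline X_v\in[-1,z]$. The Markov property at time $v$ and \eqref{eq:ou2} give $\Pb(E\mid\cF_\nu)\ge\kappa\sqrt{\delta/\Delta}\ge\kappa\delta/\Delta$. This completes the proof of \eqref{eq:slot}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:kink}]
Let $Z\in\cY_i$ and $D=(Z-Y^i)^+$. Write $D=D'+D''$, with $D'_t=D_t\one_{\{t<T\}}$ and $D''_t=D_t\one_{\{t\ge T\}}$. The rotation is delay-proof and $g^i(Y)\le X^+$. Hence \eqref{eq:expand} and \eqref{eq:delay} give
\[
J_i(Z,Y^{-i})-J_i(Y)\le\ip{X^+}{D'}+\ip{X^+}{D''}.
\]
The second term is at most $\ip w{D''}$, since $X\le X^0$. For the first one, let $\eta_a$ and $\tau_a$ be the first times at which $Z$ and $Y^i$, respectively, exceed $a$. Then $D_t=\int_{y_i}^\theta\one_{\{\eta_a\le t<\tau_a\}}\,da$ for a.e.\ $t$. Lemma \ref{lem:key} and the identity $e^{-\rho T}=\rho\int_T^\infty e^{-\rho t}dt$ yield
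\[
\ip{X^+}{D'}\le C\int_{y_i}^\theta\Eb\big[e^{-\rho T}\one_{\{\eta_a\le T,\ \tau_a=\infty\}}\big]\,da\le C\rho\ip1{D''}.
\]
The gain from the deviation is thus at most $(1+C\rho)\ip w{D''}$.

For $t\ge T$ we have $S^{-i}_t=\theta-Y^i_t$, so that $(Z_t+S^{-i}_t-\theta)^+=D_t$. The deviation therefore incurs a fine of at least $P\ip w{D''}$, while the rotation incurs none. It suffices to take $P=1+C\rho$, with $C$ chosen to work for all $i$.
\end{proof}

\subsection{Smooth fines and equilibrium selection}

Let $\ell>\min_iy_i$ be the unique solution of $\sum_i(y_i\vee\ell)=\theta$. By Theorem \ref{th:class} and Remark \ref{rem:divisions}, the constrained game has exactly one equilibrium $\widehat Y$ with $\widehat Y^i_\infty=y_i\vee\ell$ for all $i$. For $N=2$ this allocation is $(\theta/2,\theta/2)$, unless one player starts above $\theta/2$, in which case the other takes all the residual capacity. This is the rule adopted at saturation in \cite{PPV}.

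\begin{theorem}\label{th:smooth}
\begin{itemize}
\item[(i)] If $\Phi$ is convex and of class $C^1$, the game with fine $\Phi$ has exactly one equilibrium $Y^\Phi$.
\item[(ii)] If the $\Phi_n$ are as in (i) and $\Phi_n(z)\to\infty$ for every $z>\theta$, then $Y^{\Phi_n}\to\widehat Y$ in $H^N$.
\item[(iii)] There is a non-decreasing process $L$ such that $\widehat Y^i=y_i\vee L$ for all $i$. If $x<F(\theta)$, then $\widehat Y$ is not a Pareto optimum.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1 (proof of (i)).} The payoff of Player $i$ is concave in $Y^i$, with gradient $g^i(Y)-w\Phi'(S)$. The equilibria are thus the solutions of the variational inequality on $\cY$ for this modified map. The map is continuous. It still satisfies the inequality in \eqref{eq:mono}, because $\Phi'$ is non-decreasing and $w>0$. The proof of Lemma \ref{lem:VI} applies.

\emph{Step 2 ($\widehat Y$ solves $\mathrm{VI}(\cK)$, and proof of (iii)).} Let $Y$ be the solution of $\mathrm{VI}(\cK)$, with aggregate $S$. Define $L_t\in[\min_iy_i,\ell]$ by $\sum_i(y_i\vee L_t)=S_t$, and put $Z^i=y_i\vee L$. Since $L_t$ is a continuous increasing function of $S_t$, we have $Z\in\cK$. Moreover,
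\[
g^i(Z)=X-\rho c-\beta A^*L-\beta A^*(y_i-L)^+ .
\]
Only the last term depends on $i$, and $\sum_i(Y^i-Z^i)=0$. Therefore
\[
\ip{g(Z)}{Y-Z}=-\beta\sum_i\ip{A^*(y_i-L)^+}{Y^i-Z^i}.
\]
The process $A^*(y_i-L)^+$ is non-negative, and it vanishes on $\{L_t\ge y_i\}$ because $L$ is non-decreasing. On the complementary set, $Z^i_t=y_i\le Y^i_t$. Hence $\ip{g(Z)}{Y-Z}\le0$. Together with $\ip{g(Y)}{Z-Y}\le0$ and \eqref{eq:mono}, this gives $Y=Z$.

In particular, $Y$ belongs to $\prod_i\cY_i(y_i\vee\ell)\subset\cK$ and solves the variational inequality on this product. By the proof of Theorem \ref{th:class}, so does $\widehat Y$. Thus $Y=\widehat Y$. The last claim of (iii) follows from Remark \ref{rem:random}, since $\ell>0$.

\emph{Step 3 (proof of (ii)).} Write $Y^n=Y^{\Phi_n}$, and let $S^n$ and $\widehat S$ be the aggregates of $Y^n$ and $\widehat Y$. Test the variational inequality of Step 1 with $\widehat Y$. By convexity and $\Phi_n(\widehat S)=0$,
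\begin{equation}\label{eq:pen}
\ip{g(Y^n)}{\widehat Y-Y^n}\le\ip{w\Phi_n'(S^n)}{\widehat S-S^n}\le-\ip w{\Phi_n(S^n)}\le0 .
\end{equation}
The left-hand side is bounded, so $\ip1{\Phi_n(S^n)}$ is bounded as well. Since each $\Phi_n$ is non-decreasing, $(S^n-\theta)^+$ tends to $0$ in measure, and hence in $H$. It follows that every weak limit point of $(Y^n)$ belongs to $\cK$. By Step 2, $\limsup_n\ip{g(\widehat Y)}{Y^n-\widehat Y}\le0$. Combining this with \eqref{eq:mono} and \eqref{eq:pen}, we get $\|A(Y^{n,i}-\widehat Y^i)\|\to0$ for every $i$. Lemma \ref{lem:A}(ii) concludes the proof.
\end{proof}

\begin{remark}
The fines $n(z-\theta)^+$ and $n((z-\theta)^+)^2$ approximate the same hard cap as $n\to\infty$. Under the first, a rotation that earns the monopoly profit is an equilibrium for all large $n$. Under the second, the equilibrium is unique, and for $x<F(\theta)$ its joint profit before fines converges to a value strictly below $V$. The shape of the fine at the cap thus decides whether open-loop equilibria can reach the monopoly profit. We have not tried to determine the smallest possible $P$ in Theorem \ref{th:kink}.
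\end{remark}

\begin{thebibliography}{99}

\bibitem{AV} A.~Awerkin and T.~Vargiolu. Optimal installation of renewable electricity sources: the case of Italy. \emph{Decis. Econ. Finance} 44 (2021), 1179--1209.

\bibitem{BaPang} Q.~Ba and J.-S.~Pang. Exact penalization of generalized Nash equilibrium problems. \emph{Oper. Res.} 70 (2022), 1448--1464.

\bibitem{BP} K.~Back and D.~Paulsen. Open-loop equilibria and perfect competition in option exercise games. \emph{Rev. Financ. Stud.} 22 (2009), 4531--4552.

\bibitem{Bank} P.~Bank. Optimal control under a dynamic fuel constraint. \emph{SIAM J. Control Optim.} 44 (2005), 1529--1541.

\bibitem{BCJ} E.~N.~Barron, P.~Cardaliaguet and R.~Jensen. Conditional essential suprema with applications. \emph{Appl. Math. Optim.} 48 (2003), 229--253.

\bibitem{Bartolini} L.~Bartolini. Competitive runs: the case of a ceiling on aggregate investment. \emph{Eur. Econ. Rev.} 37 (1993), 921--948.

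\bibitem{CFR} M.~B.~Chiarolla, G.~Ferrari and F.~Riedel. Generalized Kuhn--Tucker conditions for $N$-firm stochastic irreversible investment under limited resources. \emph{SIAM J. Control Optim.} 51 (2013), 3863--3885.

\bibitem{Dianetti} J.~Dianetti. Linear-quadratic-singular stochastic differential games and applications. arXiv:2304.09033.

\bibitem{Grenadier} S.~R.~Grenadier. Option exercise games: an application to the equilibrium investment strategies of firms. \emph{Rev. Financ. Stud.} 15 (2002), 691--721.

\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.

\bibitem{KV} T.~Koch and T.~Vargiolu. Optimal installation of solar panels with price impact: a solvable singular stochastic control problem. \emph{SIAM J. Control Optim.} 59 (2021), 3068--3095. arXiv:1911.04223.

\bibitem{Kulkarni} A.~A.~Kulkarni. The efficiency of generalized Nash and variational equilibria. Preprint, 2019.

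\bibitem{Larsson} M.~Larsson. Conditional infimum and recovery of monotone processes. arXiv:1802.08628.

\bibitem{MM} R.~P.~McAfee and J.~McMillan. Bidding rings. \emph{Amer. Econ. Rev.} 82 (1992), 579--599.

\bibitem{NTF} K.~Nabetani, P.~Tseng and M.~Fukushima. Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints. \emph{Comput. Optim. Appl.} 48 (2011), 423--452.

\bibitem{PPV} S.~Pagliarani, A.~Pesce and T.~Vargiolu. On a Nash equilibrium in a singular stochastic game between two renewable power producers with price impact. arXiv:2407.00666.

\bibitem{Rosen} J.~B.~Rosen. Existence and uniqueness of equilibrium points for concave $N$-person games. \emph{Econometrica} 33 (1965), 520--534.

\bibitem{Steg12} J.-H.~Steg. Irreversible investment in oligopoly. \emph{Finance Stoch.} 16 (2012), 207--224.

\bibitem{Steg24} J.-H.~Steg. Strategic irreversible investment. arXiv:2410.17673.

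\bibitem{Sweezy} P.~M.~Sweezy. Demand under conditions of oligopoly. \emph{J. Polit. Econ.} 47 (1939), 568--573.

\end{thebibliography}

\end{document}
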